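# Certifying the number of file dialects to within the width of the pattern order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Altman, Lam and Li bound the number of dialects of a file format from below by decomposing the frequencies of message patterns into monotonic terms. Their bound counts only the minimal patterns, so it can equal one when arbitrarily many dialects are present.

This paper gives a polynomial-time algorithm that returns a lower bound that is never smaller than theirs, together with a minimally refined decomposition. Both are within a factor $w$ of optimal, where $w$ is the width of the partial order of patterns.

We also show that this factor has the right order of growth. Under the Exponential Time Hypothesis, there is an absolute constant $c>0$ such that, for every sufficiently large fixed $w$, no polynomial-time algorithm achieves the factor $cw$.

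## I. Introduction

Files that nominally share a format often fall into dialects, which parsers treat differently. Someone assembling a test corpus needs to know how many dialects it must cover. The available evidence is the set of messages that each file elicits, called its *pattern*, and the frequency of each pattern.

Robinson, Altman, Lam and Li [1] turned this into a question about partially ordered sets (posets). A dialect contributes only to patterns that contain its required messages, and its contribution falls as further messages are added. The frequency function $f$ is therefore a sum of monotonic terms, one for each dialect. Their Theorem 1 concerns the construction of a minimally refined sum of this kind, and their Theorem 2 extracts a lower bound on the number of dialects. We ask how close an efficient method can come to the best such bound.

### A. Contributions

Let $\mu(f)$ be the least number of terms in a monotonic decomposition of $f$. Proposition 1 shows that $\mu(f)$ is exactly the best lower bound that the poset and the frequencies can support. The bound in [1] is $m(f)$, the number of minimal patterns of positive frequency.

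Theorem 1, in Section IV, computes in polynomial time an integer $b(f)$ and a minimally refined decomposition with $N$ terms such that
$$m(f)\le b(f)\le\mu(f)\le N\le w\,b(f).$$
Here the *width* $w$ is the largest number of pairwise incomparable patterns. No such guarantee holds for $m(f)$, even when $w=1$.

Theorem 2, in the Appendix, shows that a factor of order $w$ is unavoidable. This holds even if $w$ is fixed and the degree of the polynomial running time may depend on it. Thus the best polynomial-time guarantee is $\Theta(w)$.

### B. Limitations

Theorem 2 assumes the Exponential Time Hypothesis (ETH), that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$ [2]. We do not determine the best constant multiplying $w$.

Optimality refers to methods that use only the poset and the frequencies. A method that fits individual message probabilities may detect more dialects. We also treat the frequencies as exact, and do not analyze sampling error.

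### C. Related work

The closest work is [1], and we know of no earlier approximation guarantee or hardness result for $\mu$. Lemma 8 of [1] asserts that all minimal irredundant decompositions have the same number of terms. Example 2 shows that this is false, although the inequality stated in Theorem 2 of [1] remains true.

An undirected relative of $\mu$ is the unimodal category of Baryshnikov and Ghrist [3], who gave an exact algorithm on trees [4]. For monotone tree decompositions of graphs, Magee and Wang [5] proved NP-completeness and conditional hardness of approximation within order $\log n/\log\log n$. Assif and Baryshnikov [6] proved that approximating the unimodal category of a function on a graph below the factor $\sqrt2$ is NP-hard. In those problems a term decreases along a tree of its own choosing, whereas here it must decrease along every chain above its root.

Several of our ingredients are borrowed. Sorting points by the number of increases along a chain follows Markov's treatment of Boolean functions [7] and Mirsky's partition into antichains [8]. The hardness proof starts from the free games of Aaronson, Impagliazzo and Moshkovitz [9], with Raz's parallel repetition [10], and uses the monotone expanders of Bourgain and Yehudayoff [11]. Enforcing equalities along an expander is due to Papadimitriou and Yannakakis [12], and Dujmović, Sidiropoulos and Wood [13] placed expanders on boundedly many ordered tracks. Recovering a sparse distribution from its moments goes back to Prony.

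## II. Statistical model and monotonic decompositions

Let $K$ be a finite set of messages. Following [1], a *dialect* is a distribution on $2^K$ in which certain *required* messages always occur and the others occur independently. We assume that each of the others has probability at most $1/2$. This includes the case of strict inequality used in [1].

A mixture of dialects *produces* the pair $(P,f)$ if $P\subseteq2^K$ contains every required set, and $f$ is a positive multiple of the mixture's probability function restricted to $P$. For instance, $P$ may consist of all patterns of positive probability.

From now on, $P$ is any finite poset and $f:P\to[0,\infty)$ is not identically zero. Write $U_r=\{x:x\ge r\}$. The word *decreasing* is always meant weakly.

**Definition 1.** A *term with root $r$* is a function $g:P\to[0,\infty)$ that vanishes outside $U_r$, is decreasing on $U_r$, and has $g(r)>0$. A *decomposition* of $f$ is a finite multiset of terms with sum $f$. The least number of terms is $\mu(f)$.

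One decomposition *refines* another if each of its terms is pointwise at most some term of the other. A decomposition is *minimally refined* if it refines no other.

These are the irredundant monotonic decompositions of [1], with the same notion of refinement. The inclusion of the sets $U_r$ required there follows from the pointwise inequality.

**Proposition 1.** *Every mixture that produces $(P,f)$ has at least $\mu(f)$ dialects. Conversely, up to isomorphism of posets, every pair $(P,f)$ is produced by a mixture of exactly $\mu(f)$ dialects.*

*Proof.* Adding a non-required message of probability $p$ multiplies the probability of a pattern by the odds $p/(1-p)\le1$. Each dialect therefore contributes a term rooted at its required set.

For the converse, let the messages be the upward closed subsets of $P$. Identify $x\in P$ with the set of messages containing it. This is an order embedding.

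Let $g$ be a term of a smallest decomposition, with root $r$ and values $c_0>\dots>c_t\ge0$ on $U_r$. Form a dialect that requires the messages containing $r$. For $1\le j\le t$, give the message $\{x\in U_r:g(x)\le c_j\}$ the odds $c_j/c_{j-1}$. Give all remaining messages the odds $1$.

Patterns $x\notin U_r$ have probability zero, since the message $U_r$ is required. For $x\in U_r$, the product of the odds telescopes to $g(x)/c_0$. The dialect is thus proportional to $g$ on $P$, and suitable mixture weights give a multiple of $f$. ∎

Let $m(f)$ be the number of minimal elements of $\operatorname{supp}f$. In any decomposition, each of these elements is a root, and every root lies above one of them. An irredundant cover of the union of the sets $U_r$ by upward closed sets therefore has at most $m(f)$ members. It has exactly $m(f)$ if its members are chosen among the $U_r$. This is the bound of [1, Theorem 2].

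## III. Worked examples

The bound $b$ and the results quoted in this section are developed in Section IV.

**Example 1 (nested dialects).** Let $P$ be the chain $1<\dots<n$, with $f(j)=j$. Then $m(f)=1$, whereas Corollary 1 gives $b(f)=\mu(f)=n$.

**Example 2 (minimal refinement does not fix the count).** Take the messages $0,1,\dots,t$ with $t\ge2$, and let $P=2^K$. Mix two dialects equally. The first emits nothing. The second requires $0$ and emits each other message with probability $1/3$. These dialects are the restrictions of $f$ to $\{\varnothing\}$ and to $U_{\{0\}}$.

Another decomposition restricts $f$ to the sets $\{\varnothing,\{0\}\},C_1,\dots,C_t$. Here $C_j$ consists of the patterns containing $0$ whose least other message is $j$.

No term bounded by $f$ is positive at both $\varnothing$ and $\{0,j\}$, because $f(\{j\})=0$. A union of several sets $C_j$ has no least element. By Lemma 3, both decompositions are minimally refined. They have $2$ and $t+1$ terms, contrary to [1, Lemma 8].

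**Example 3 (CSV).** Consider just the twenty patterns and counts in [1, Table I]. Eight patterns are minimal, so $m(f)=8$. Each of the others has exactly one lower cover, and six are more frequent than that cover:
$$1417>29,\quad51>29,\quad45>29,\quad196>119,\quad156>18,\quad64>6.$$
Corollary 1 gives $b(f)=\mu(f)=14$. The count of fourteen candidates in [1, Table II] is therefore optimal for these data.

## IV. Detailed methodology

The lower bound rests on the observation that every increase of $f$ needs a new root. Adjoin an auxiliary least element $\bot$ to $P$, at which $f$ and all terms vanish.

**Definition 2.** Let $y\in P$. Let $X\subseteq P\cup\{\bot\}$ consist either of one element strictly below $y$, or of all lower covers of $y$. If $\sum_{x\in X}f(x)<f(y)$, then
$$W(X,y)=\{r\in\operatorname{supp}f:\ r\le y,\text{ and }r\not\le x\text{ for all }x\in X\}$$
is a *witness set*. Let $b(f)$ be the ceiling of the optimal value of the linear program
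$$\min\sum_{r\in P}z_r\quad\text{subject to}\quad z\ge0,\qquad\sum_{r\in W}z_r\ge1\ \text{ for every witness set }W.$$

The bound $b(f)$ is at least the size of any family of pairwise disjoint witness sets. When $X$ consists of all lower covers of $y$, the witness set is $\{y\}$.

**Theorem 1.** *Given a finite poset $P$ of width $w$ and a nonzero rational function $f:P\to[0,\infty)$, one can compute in polynomial time both $b(f)$ and a minimally refined decomposition whose number of terms $N$ satisfies*
$$m(f)\le b(f)\le\mu(f)\le N\le w\,b(f).$$
*The terms have disjoint supports, and the polynomial does not depend on $w$.*

We prove the theorem after three lemmas.

**Lemma 1.** *The roots of any decomposition meet every witness set. Moreover, $m(f)\le b(f)\le\mu(f)$.*

*Proof.* For $x\in X$, the terms with root at most $x$ contribute no more at $y$ than at $x$, hence at most $f(x)$. Since $\sum_{x\in X}f(x)<f(y)$, some term is positive at $y$ although its root is below no member of $X$. That root belongs to $W(X,y)$.

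The indicator of the set of roots is thus feasible for the linear program, so $b(f)\le\mu(f)$. Each minimal element $y$ of $\operatorname{supp}f$ gives the witness set $\{y\}$, so $m(f)\le b(f)$. ∎

A subset of $P$ is *convex* if it contains every element lying between two of its members.

**Definition 3.** A *cell* is a subset of $\operatorname{supp}f$ that is convex in $P$, has a least element, and on which $f$ is decreasing.

For $C\subseteq\operatorname{supp}f$, the function $f1_C$ is a term exactly when $C$ is a cell. Every partition of $\operatorname{supp}f$ into cells therefore gives a decomposition.

**Lemma 2.** *A partition of $\operatorname{supp}f$ into at most $w\,b(f)$ cells can be found in polynomial time.*

*Proof.* Define $\ell(\bot)=0$ and
$$\ell(y)=\max_{x<y}\bigl(\ell(x)+[f(x)<f(y)]\bigr),\tag{1}$$
where the bracket is $1$ if the inequality holds and $0$ otherwise. Then $\ell$ is order preserving, it is positive on $\operatorname{supp}f$, and
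$$x\le y\ \text{ and }\ \ell(x)=\ell(y)\quad\Longrightarrow\quad f(x)\ge f(y).\tag{2}$$

Let $L=\max\ell$. Unwinding (1) gives elements
$$x_1<y_1\le x_2<y_2\le\dots\le x_L<y_L$$
with $f(x_i)<f(y_i)$. For $i<j$, every member of $W(\{x_i\},y_i)$ is at most $x_j$, so it lies outside $W(\{x_j\},y_j)$. These witness sets are disjoint, and hence $L\le b(f)$.

For $1\le t\le L$, let $S_t=\{y\in\operatorname{supp}f:\ell(y)=t\}$. By (2), $f$ is decreasing on $S_t$. If $x\le z\le y$ with $x,y\in S_t$, then $\ell(z)=t$ and $f(z)\ge f(y)>0$. Thus $S_t$ is convex.

The minimal elements $r_1,\dots,r_p$ of $S_t$ are incomparable, so $p\le w$. The sets
$$(S_t\cap U_{r_i})\setminus\bigcup_{j<i}U_{r_j}\qquad(1\le i\le p)$$
partition $S_t$. Each is an intersection of convex sets and has least element $r_i$, so each is a cell. There are at most $wL$ cells in total. ∎

**Lemma 3.** *A partition into cells gives a minimally refined decomposition if no union of two or more of its cells is a cell. Any partition into cells can be coarsened to such a partition in polynomial time.*

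*Proof.* Suppose that the decomposition refines $g_1,\dots,g_s$. For each cell $C$, some $g_j$ is at least $f$ on $C$. Since the terms sum to $f$, this $g_j$ equals $f$ on $C$ and the others vanish there. Every $g_j$ is therefore the restriction of $f$ to a nonempty union of cells. That union is a cell because $g_j$ is a term. By hypothesis it is a single cell of the partition, so the decompositions coincide.

For the algorithm, take two distinct cells $C,C'$ and start with $S=C\cup C'$. Repeatedly add all elements between members of $S$, and all cells that meet $S$, until nothing changes. If the result is a cell, merge the cells within it. Continue until no pair permits a merge. There are fewer than $|P|$ merges.

Suppose that a union $S^*$ of several cells is still a cell at termination. Let $C$ be the cell containing its least element, and let $C'$ be another cell within it. The set $S$ obtained from this pair is convex, lies in $S^*$, and contains the least element of $S^*$. It is therefore a cell, contradicting termination. ∎

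*Proof (of Theorem 1).* The linear program has $O(|P|^2)$ constraints, so $b(f)$ is computable in polynomial time. Lemma 1 gives the first two inequalities. Coarsening the partition of Lemma 2 by Lemma 3 gives the decomposition and the other two. ∎

In two useful situations the bound is exact, whatever the width.

**Corollary 1.**

1. *Suppose that each $y\in P$ has a unique lower cover $y^-$ in $P\cup\{\bot\}$. Then $b(f)=\mu(f)=N=\#\{y:f(y)>f(y^-)\}$.*
2. *Suppose that a mixture with distinct required sets produces $(P,f)$, and that each required set is more frequent than all its lower covers together. Then $b(f)$ is the number of dialects.*

*Proof.* For the first statement, each $y$ with $f(y)>f(y^-)$ gives the witness set $\{y\}$. It suffices to show that every minimal element $y$ of a set $S_t$ has this property. By (2) and minimality, $\ell(y^-)<\ell(y)$. An element $x\le y^-$ attaining the maximum in (1) must then satisfy $\ell(x)=\ell(y^-)$ and $f(x)<f(y)$. By (2), $f(y^-)\le f(x)<f(y)$.

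For the second statement, each required set gives a singleton witness set. Apply Lemma 1 and Proposition 1. ∎

## V. Conclusion

The increases of the frequency function certify a number of dialects that is within a factor $w$ of the best bound available from the poset and its frequencies. They also yield a minimally refined partition of the patterns with the same guarantee. Under ETH, polynomial-time methods can improve this worst-case guarantee by at most a constant factor.

## VI. Appendix

This section shows that the factor in Theorem 1 is optimal up to a constant.

**Theorem 2.** *Assume ETH. There are absolute constants $c>0$ and $w_0$ such that the following holds for each fixed $w\ge w_0$. No polynomial-time algorithm, given a poset of width at most $w$ and a nonnegative integer function $f$ on it, always returns a number $\lambda$ with*
$$\lambda\le\mu(f)\le cw\,\lambda.$$
*This remains true when the values of $f$ are written in unary. In particular, no polynomial-time algorithm always finds a decomposition with at most $cw\,\mu(f)$ terms.*

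We encode a two-player game in a poset of width $O(d)$. A perfect strategy will cost a constant number of roots for each pair of questions. Conversely, if the number of roots per pair is below a small constant times $d$, they will describe sparse distributions on answers. Comparing $d$ moments will force enough of these distributions to agree that they yield a strategy.

### A. Free games and monotone expanders

Write $[k]=\{1,\dots,k\}$. A *free game* specifies a set $E_{(u,v)}\subseteq[M]^2$ of accepted answers for each $(u,v)\in[k]^2$. Its *value* is the maximum, over $\alpha,\beta:[k]\to[M]$, of the fraction of pairs with $(\alpha(u),\beta(v))\in E_{(u,v)}$. We use two published results.

**Fact A** ([9], [10]). *Under ETH, for each fixed $\delta\in(0,1)$, no algorithm running in time polynomial in $kM$ distinguishes free games of value $1$ from those of value less than $\delta$.*

A constant gap is proved in [9]. A constant number of parallel repetitions keeps the game free and gives any fixed $\delta$ [10]. Duplicating all of a player's questions equally often preserves the value, so the two question sets may be taken equal in size and larger than any given constant.

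**Fact B** ([11]). *There are absolute constants $D$, $k_0$ and $\kappa>0$ with the following property. For every $k\ge k_0$, one can construct in polynomial time $D$ strictly increasing partial maps $\psi_1,\dots,\psi_D$ from $[k]$ to $[k]$ such that*
$$\Bigl|\bigcup_j\psi_j(A)\Bigr|\ge(1+\kappa)|A|\qquad\text{whenever }|A|\le k/2.$$

Let $H_k$ be the graph on $[k]$ joining each $v$ to its images $\psi_j(v)\ne v$. Its degrees are at most $2D$. Put $\varepsilon=\min\{\kappa,1\}/10$.

**Lemma 4.** *Deleting at most $\varepsilon k$ vertices from $H_k$ leaves a connected component with at least $3k/4$ vertices.*

*Proof.* Suppose not. Then some union $A$ of components has $k/8\le|A|\le k/2$. Indeed, if the largest component has more than $k/2$ vertices, take all the others. If its size is between $k/8$ and $k/2$, take it alone. Otherwise add components until the size first reaches $k/8$.

By Fact B, $A$ has at least $\kappa k/8>\varepsilon k$ neighbors outside itself. All of them were deleted, which is a contradiction. ∎

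### B. From a game to a linear system

Fix $d\ge k_0$ and a free game with $k\ge k_0$. Call the pairs $s=(u,v)$ *slots*, and order them lexicographically. We may assume that every $E_s$ is nonempty, since otherwise the value is visibly not $1$. Order each $E_s$ arbitrarily. Call $i\in[d]$ a *lane* and $(s,i)$ a *site*.

A *register* is a finite sequence of real variables. Each site $(s,i)$ has seven registers, named $x,p^0,p^1,p^2,q^0,q^1,q^2$. The register $x$ is indexed by $E_s$. For $e=(a,a')\in E_s$, put
$$\omega_0(e)=1,\qquad\omega_1(e)=a^i,\qquad\omega_2(e)=(a')^i.$$
For each $\nu\in\{0,1,2\}$, list $E_s$ in order with each $e$ repeated $\omega_\nu(e)$ times, obtaining $e_1,\dots,e_J$. The registers $p^\nu,q^\nu$ are indexed by $0,\dots,J$. Their last entries are denoted $p^\nu_*,q^\nu_*$.

The following constraints belong to the site $(s,i)$, where $s=(u,v)$. Variables are at that site unless another is shown.

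- **(C1)** $x_e\ge0$ for $e\in E_s$.
- **(C2)** $-x_e\ge0$ for $e\in E_s$.
- **(C3)** For each $\nu$: $\ p^\nu_0=0$; $\ q^\nu_j=p^\nu_j$ for $0\le j\le J$; and $p^\nu_j=q^\nu_{j-1}+x_{e_j}$ for $1\le j\le J$.
- **(C4)** $p^0_*=1$.
- **(C5)** $x_e=x_e(s,\varphi(i))$ for $e\in E_s$, for each of the $D$ maps $\varphi$ of $H_d$ that is defined at $i$ and does not fix $i$.
- **(C6)** $p^1_*=q^1_*((u,\psi(v)),i)$ and $p^2_*=q^2_*((\psi(u),v),i)$, for each of the $D$ maps $\psi$ of $H_k$. Each equation is included when its right side is defined.

Constraints (C3) give
$$p^\nu_*=q^\nu_*=\sum_{e\in E_s}\omega_\nu(e)x_e.\tag{3}$$
The system is deliberately infeasible. In the poset, one root will waive (C2) for one pair $(s,e)$ in all lanes at once.

Replace each equation by two inequalities. Each inequality now has the form
$$\sum_l\sigma_ly_l\ge\theta,\qquad\sigma_l\in\{+1,-1\},\quad\theta\in\{0,1,-1\},\tag{4}$$
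with at most three variables $y_l$.

A *test* is the sequence of inequalities obtained from one formula at one site. The choice of $\nu$, of the map, and of the direction of the inequality is fixed, while the index $e$ or $j$ runs in order. A formula with no running index gives a test of length one.

A *test track* consists of the tests with the same formula, fixed choices and lane, ordered by slot. A *register track* consists of the registers with the same name and lane, ordered by slot. There are $7d$ register tracks and at most $(22+6D)d$ test tracks.

Properly color $H_d$ with $2D+1$ colors. The *color* of a register is the pair formed by its name and the color of its lane. There are $7(2D+1)$ register colors. The constraints have two properties.

- **(T1)** Within a test, $\sigma_l$ and $\theta$ are constant. The variable $y_l$ comes from one register, called the $l$th *input*, and its position there never decreases. The inputs of a test have different colors.
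- **(T2)** Along a test track, the $l$th input keeps its sign and its register track, and its slot strictly increases.

For (C6), property (T2) holds because $(u,v)\mapsto(u,\psi(v))$ and $(u,v)\mapsto(\psi(u),v)$ strictly preserve lexicographic order.

### C. From the linear system to a poset

Let $\Lambda\ge2$ be the greatest length of a register. For the $j$th variable $y$ of a register, counting from $1$, put $B(y)=2\Lambda+2-j$. A *stop* is a poset element at which $f=0$.

The poset $P$ is the union of the following disjoint chains.

1. Each register track gives a chain of its variables, with a stop between consecutive registers. Set $f(y)=2B(y)$.
2. Each test track gives a chain of its inequalities, with a stop between consecutive tests. For the inequality $t$ in (4), set $f(t)=\sum_lB(y_l)+\theta$.
3. Each color $\gamma$ and sign $\sigma$ give a chain. For each slot $s$ in order, it contains an *anchor* $h(s,\gamma,\sigma)$ followed by a stop $h'(s,\gamma,\sigma)$. Set $f=4\Lambda$ at anchors.
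4. One chain contains the *selectors* $\pi(s,e)$, ordered by slot and then by $e\in E_s$. Set $f=\Lambda+1-j$ at the $j$th selector of a slot. A second chain contains stops $\pi'(s,e)$ in the same order.

The order is generated by the relations between consecutive elements of these chains, together with the following.

- **(R1)** Both anchors $h(s,\gamma,\pm1)$ lie below the first variable of each register with slot $s$ and color $\gamma$.
- **(R2)** Each variable lies below each inequality in which it appears.
- **(R3)** If a test has an input with slot $s$, color $\gamma$ and sign $\sigma$, then $h'(s,\gamma,-\sigma)$ lies below the first inequality of the test.
- **(R4)** The selector $\pi(s,e)$ lies below $\pi'(s,e)$. In each lane, $\pi(s,e)$ lies below the inequality (C2) for $(s,e)$, and $\pi'(s,e)$ lies below the next inequality on that track, if there is one.

Relations between chains run only from anchor chains to register or test tracks, from register tracks to test tracks, from selectors to their stops, and from these last two chains to test tracks. They therefore create no cycle.

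The width is at most the number of chains, which is at most $C_2d$ with $C_2=45+34D$. Since $\Lambda\le M^{d+2}+1$, the construction takes polynomial time for fixed $d$, even with $f$ in unary.

**Lemma 5.** *If the game has value $1$, then $\mu(f)\le C_1k^2$, where $C_1=28D+16$.*

*Proof.* Take a perfect strategy, and let $e(s)\in E_s$ be its answer at $s$. In every lane of $s$, set $x_{e(s)}=1$ and all other $x_e=0$. Fill the remaining registers using (C3), and write $\bar y$ for the value of a variable $y$.

Every inequality is tight except (C1) and (C2) at $e(s)$. Also $|\bar y|\le\Lambda$, and consecutive values in a register differ by at most $1$. Hence $B(y)\pm\bar y$ is positive, at most $4\Lambda$, and decreasing along each register.

*Anchor terms.* For $h=h(s,\gamma,\sigma)$, define $g_h$ as follows:

- $g_h(h)=4\Lambda$;
- $g_h(y)=B(y)+\sigma\bar y$ for variables $y$ with slot $s$ and color $\gamma$;
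- $g_h(t)=\min\{g_h(y),f(t)\}$ if the inequality $t$ contains such a variable $y$ with sign $\sigma$;
- $g_h=0$ elsewhere.

To show that $g_h$ is a term, it suffices to check $g_h(z)\ge g_h(z')$ for each generating relation $z<z'$ with $z\ge h$ and $g_h(z')>0$. Outside the test tracks, the elements above $h$ lie either in its own anchor chain, or in register tracks of color $\gamma$ from the register of slot $s$ onward.

If $z'$ is a variable, it follows that $z$ is $h$ or the preceding variable of the same register. The inequality holds in both cases.

Now let $z'$ be an inequality of a test $T$. By (T1) and (T2), the stops attached to the track of $T$ by (R3) belong to anchor chains other than that of $h$. By (T2), the inputs of color $\gamma$ to earlier tests on this track have slots earlier than $s$. Thus nothing before $T$ on its track lies above $h$.

So $z$ is either the variable of color $\gamma$ in $z'$, or the preceding inequality of $T$. The first case is immediate from the definition. In the second, both arguments of the minimum decrease along $T$, by (T1).

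*Selector terms.* Each slot $s$ receives two more terms. The first equals $1$ at $\pi(s,e(s))$ and at its $d$ inequalities (C2), and vanishes elsewhere. It is a term because nothing lies strictly between the selector and any of these inequalities.

The second equals $f$ on the selectors of $s$, reduced by $1$ at $\pi(s,e(s))$, and vanishes elsewhere. It is a term because $f$ drops by $1$ between consecutive selectors of $s$, and only selectors lie below a selector.

*The sum.* These terms plainly sum to $f$ at anchors, variables, selectors and stops. At a tight inequality $t$, the positive numbers $B(y_l)+\sigma_l\bar y_l$ sum to $f(t)$, so taking the minimum changes none of them. At (C1) for $e(s)$, the contribution is $\min\{B+1,B\}=B$. At (C2) for $e(s)$, an anchor contributes $B-1$ and the selector contributes $1$.

We have used $14(2D+1)+2=C_1$ terms for each slot. ∎

### D. Recovering a strategy from a small decomposition

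Fix any decomposition of $f$, and let $R$ be its set of roots. Call a site *intact* if none of its registers or tests contains a root.

**Lemma 6.** *The variables at intact sites can be given real values with the following property. Every inequality whose own site and input sites are intact is satisfied, except possibly (C2) for pairs $(s,e)$ with $\pi(s,e)\in R$.*

*Proof.* Every term vanishes at the stops. If a term is positive at $z$, it follows that no stop lies between its root and $z$. For an anchor $h$, let $g_h$ be the sum of the terms rooted at $h$, which may be zero.

Let $y$ be a variable with slot $s$ and color $\gamma$ at an intact site. A path of generating relations that ends at $y$ and avoids stops begins either in the register of $y$ or at one of the anchors $h_\pm=h(s,\gamma,\pm1)$. The register has no root, so $g_{h_+}(y)+g_{h_-}(y)=2B(y)$. Define $\bar y$ by
$$g_{h_\pm}(y)=B(y)\pm\bar y.$$

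Let $t$ be an inequality as in the statement, other than an excepted one. A term that is positive at $t$ must be rooted in the test of $t$, in an input, at an anchor of an input, or at a selector. Intactness excludes the first two possibilities. Relation (R3) places a stop between $t$ and each anchor of the wrong sign. Relation (R4) places a stop between a selector and every inequality above it other than its own inequalities (C2).

Only the anchors $h_l$ of the inputs, with the signs $\sigma_l$, remain. Since $h_l<y_l<t$,
$$\sum_lB(y_l)+\theta=f(t)=\sum_lg_{h_l}(t)\le\sum_lg_{h_l}(y_l)=\sum_l\bigl(B(y_l)+\sigma_l\bar y_l\bigr).$$
This is inequality (4). ∎

**Lemma 7.** *If $\mu(f)\le\varepsilon^2dk^2/16$, then the game has value at least $1/(3d^2)$.*

*Proof.* Take a smallest decomposition and the values given by Lemma 6. Call a slot *clean* if at most $\varepsilon d$ roots lie among its selectors and the registers and tests of its sites. At most $\varepsilon k^2/16$ slots are not clean.

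*Within a slot.* Let $s$ be clean. By Lemma 4, there is a set $I_s$ of at least $3d/4$ lanes, connected in $H_d$, whose sites at $s$ are intact. By (C5), the register $x$ has the same value $\xi_s$ in all these lanes. By (C1), (C4) and (3), $\xi_s$ is a probability distribution on $E_s$. By (C2), it is positive only where the selector is a root. Its support therefore has at most $\varepsilon d$ elements.

*Between slots.* Let $s=(u,v)$ and $s'=(u,v')$ be clean, with $v,v'$ adjacent in $H_k$. Let $\Delta$ be the difference of the first marginals of $\xi_s$ and $\xi_{s'}$. Constraints (C6) and equation (3) give
$$\sum_{a\in[M]}\Delta(a)\,a^i=0\qquad(i\in I_s\cap I_{s'}).$$
There are at least $d/2$ equations, and $\Delta$ has at most $2\varepsilon d\le d/2$ nonzero entries.

A square matrix $(a^i)$ with distinct positive bases and distinct positive integer exponents is nonsingular. Indeed, by Descartes' rule of signs, a nonzero polynomial with at most $n$ monomials has fewer than $n$ positive roots. Hence $\Delta=0$. In the same way, adjacent clean slots in a column have equal second marginals.

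*The strategy.* At least $15k/16$ rows contain at most $\varepsilon k$ slots that are not clean. In each such row $u$, Lemma 4 gives a connected set of at least $3k/4$ clean slots. They share a first marginal, whose support we call $A_u$. These connected sets contain at least $45k^2/64$ slots in total.

The same argument for columns gives supports $A'_v$ of second marginals. At least $26k^2/64>k^2/3$ slots $(u,v)$ belong to both a chosen row set and a chosen column set. For each such slot, $A_u\times A'_v$ contains the support of $\xi_{(u,v)}$, and hence contains an accepted answer.

Choose $\alpha(u)\in A_u$ and $\beta(v)\in A'_v$ uniformly and independently, answering arbitrarily where these sets are undefined. Each set has at most $d$ elements, so the expected fraction of accepted slots is at least $1/(3d^2)$. ∎

*Proof (of Theorem 2).* Put
$$c=\frac{\varepsilon^2}{32C_1C_2},\qquad w_0=\max\{C_2k_0,\,1/c\}.$$
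Given $w\ge w_0$, let $d=\lfloor w/C_2\rfloor$. Then $d\ge k_0$ and $d\ge w/(2C_2)$, and the constructed poset has width at most $w$.

Suppose that an algorithm returns $\lambda$ as in the statement. If the game has value $1$, Lemma 5 gives $\lambda\le C_1k^2$. If its value is less than $1/(3d^2)$, Lemma 7 gives
$$\lambda\ge\frac{\mu(f)}{cw}>\frac{\varepsilon^2dk^2}{16cw}\ge C_1k^2.$$
This distinguishes the two cases in polynomial time, contradicting Fact A. Finally, a decomposition with $N\le cw\,\mu(f)$ terms would supply such a number, namely $\lambda=N/(cw)$. ∎
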